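# ON THE NOISE AMPLIFICATION OF QUASI-OPTIMAL GAUSSIAN KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling and Ye differentiate noisy data by a Gaussian kernel estimator whose Tikhonov parameter is fixed by the noise level $\delta$, and they select the shape parameter by minimizing a computable error measure. In one of their experiments the measure picks a local maximum of the true error. We prove that this is systematic in the following setting. The target is a nonzero $C^m$ function on a cube in $\mathbb R^d$, the noise is independent and uniform, $\delta$ is small, and the data spacing satisfies $h^m\le\delta$. Estimates hold with high probability and up to powers of $\log(1/\delta)$.

On uniform grids, for kernels no narrower than the spacing, the exponent of noise amplification is an explicit function of the shape parameter. It has $d$ peaks, each amplifying the noise by $\delta^{-2/3}$, and the measure selects the last one. If also $d\le23$ and the target vanishes to order $m$ on the boundary, the true maximum error peaks at the selected kernel. There it is $\delta^{1/3}h^{-|\alpha|}$ for a derivative of order $|\alpha|\le m$. On arbitrary quasi-uniform data, the selected kernel is worse than the best Gaussian kernel by some power of $1/\delta$.

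## 1. Introduction.

Recovering derivatives from noisy samples requires regularization. A kernel method can regularize through a Tikhonov parameter or through the shape parameter of the kernel. Ling and Ye [12] proposed to fix the first and tune the second.

Suppose that $\mathbf f^\delta=f(X)+\xi$ is observed at $n$ points $X\subset\Omega$. Let $K(x,y)=\exp(-\theta^2|x-y|^2)$, and put $\mathsf A:=K(X,X)$, $\mathbf k(x):=D_1^\alpha K(x,X)^T$ and $\lambda:=\delta^2/3$. Their estimator of $D^\alpha f(x)$ is $\mathbf w(x)^T\mathbf f^\delta$. Its weights and its noisy power function are

$$\mathbf w(x):=(\mathsf A+\lambda\mathsf I)^{-1}\mathbf k(x),\qquad \sigma(x)^2:=D_1^\alpha D_2^\alpha K(x,x)-\mathbf k(x)^T\mathbf w(x).\tag{1.1}$$

A kernel is called quasi-optimal for $\Omega$ if its shape parameter $\theta^*$ minimizes, over $\theta>0$, one of the measures

$$\Big(\int_\Omega\sigma^2\,dx\Big)\,\mathbf f^{\delta T}\mathsf A^{-1}\mathbf f^\delta\qquad\text{or}\qquad\Big(\sup_\Omega\sigma^2\Big)\,\mathbf f^{\delta T}\mathsf A^{-1}\mathbf f^\delta.\tag{1.2}$$

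These are noisy versions of the Golomb–Weinberger criterion described in [7]. They are meant to imitate the true error

$$E(\theta):=\sup_{x\in\Omega}\big|D^\alpha f(x)-\mathbf w(x)^T\mathbf f^\delta\big|.$$

In [12, Example 1 and Figure 4.4], however, the graph of $E$ develops a bump when the noise or the number of data grows, and the measure selects the top of that bump. This suggests the following question:

> *Is it an accident that the quasi-optimal kernel lies at a local maximum of the error? If not, where does the maximum come from, and how high is it?*

We work under the following standing assumptions.

- The domain is $\Omega=[0,1]^d$, and $f\in C^m(\Omega)$ is not identically zero, with $m\ge\max\{1,|\alpha|\}$.
- The entries of $\xi$ are independent and uniform on $[-\delta,\delta]$.
- For a fixed $q>0$, the data points are at least $qh$ apart, and every point of $\Omega$ is within $h/q$ of $X$.
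- We have $h^m\le\delta$, and $\delta$ is below a threshold depending only on $d,q,m,f$.

Let $L:=\log(1/\delta^2)$. We write $u\lesssim v$ if $u\le L^Cv$ with $C$ depending only on $d,q,m,f$, and $u\approx v$ if $u\lesssim v\lesssim u$. Define

$$\tau:=\frac{4\theta^2h^2L}{\pi^2},\qquad g(\tau):=\frac{2}{3\tau}\begin{cases}\lfloor\tau\rfloor+(\tau-\lfloor\tau\rfloor)^{3/2},&0<\tau\le d,\\ d,&\tau\ge d.\end{cases}\tag{1.3}$$

The maximum of $g$ is $2/3$, and it is attained exactly at $\tau=1,\dots,d$.

On the uniform grid of spacing $h$, we show for $\tau\le L$ that the estimator amplifies noise by the factor $\delta^{-g(\tau)}$ relative to a finite difference. Both measures (1.2) select $\tau^*=d+\mathcal O(L^{-1}\log L)$. Thus the quasi-optimal kernel is, up to logarithms, the least stable one in this range. For general quasi-uniform data we show that a power of $1/\delta$ is still lost.

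Several related facts are known. Gaussian interpolation on the infinite grid has only logarithmically growing Lebesgue constants [18], and its smallest eigenvalue and saturation error are classical [4, 15]. On an interval, Platte and Driscoll [16] found a Runge phenomenon, and Boyd [5] observed numerically a much larger saturation error. The scale $\theta h\asymp L^{-1/2}$ appears for regularized least squares in [1]. Inflation of the posterior variance at boundaries is studied in [3], and peaks at an interpolation threshold are known in machine learning as double or multiple descent [11]. Recent work gives upper bounds for kernel estimators of derivatives under other parameter choices [9, 13], and documents the overconfidence and ill-conditioning of the Gaussian kernel [10]. To our knowledge, neither the profile (1.3) nor the location of the minimizers of (1.2) has been determined before.

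In Section 2 we solve a model problem on a half-line. In Section 3 we relate the true error to the weights and derive (1.3). In Section 4 we locate the quasi-optimal kernels and give two examples.

## 2. Gaussian Process Regression on a Half-line.

We dilate the data by $N:=1/h$. The domain becomes $[0,N]^d$, and the kernel becomes $e^{-\varepsilon^2|x-y|^2}$ with $\varepsilon:=\theta h$. From now on, $X$, $K$, $\mathbf w$ and $\sigma$ refer to the dilated problem, whose maximum error is $h^{|\alpha|}E$. We use the parameter

$$a:=\frac{\pi^2}{4\varepsilon^2}=\frac L\tau .$$

Let $\|\cdot\|_K$ be the native space norm [20]. For any Tikhonov parameter $\mu\ge0$ in place of $\lambda$, we have the standard variational formulas

$$\sigma(x)^2=\min_{\mathbf u}\Big\{\Big\|D_2^\alpha K(\cdot,x)-\sum_{y\in X}u_yK(\cdot,y)\Big\|_K^2+\mu\|\mathbf u\|_2^2\Big\}=\sup_{v\ne0}\frac{|D^\alpha v(x)|^2}{\|v\|_K^2+\mu^{-1}\|v(X)\|_2^2}.\tag{2.1}$$

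The minimum is attained at $\mathbf w(x)$. For $\mu=0$, the supremum is taken over functions vanishing on $X$, and we write $\mathbf w^0$ and $\sigma_0$. These formulas also hold on infinite subsets of $\mathbb Z^d$, where $\mathsf A$ is a bounded and boundedly invertible operator on $\ell^2$.

Now let $d=1$, let $X=\mathbb N_0$, and let $r$ be the order of the derivative. The function $\phi(t)=e^{-\varepsilon^2t^2}$ has the Fourier transform $\hat\phi(\omega)=\kappa e^{-a\omega^2/\pi^2}$, where $\kappa:=2\sqrt{a/\pi}$.

We identify a sequence $(c_j)$ with $\hat c(\omega)=\sum_jc_je^{ij\omega}$ on $[-\pi,\pi]$, and denote the normalized $L^2$ norm there by $\|\cdot\|$. Put $e_x(\omega):=(i\omega)^re^{ix\omega}$. By Poisson summation, the symbol of $\mathsf A$ and the transform of $(\phi^{(r)}(x-j))_{j\in\mathbb Z}$ are

$$S(\omega)=\sum_{l\in\mathbb Z}\hat\phi(\omega+2\pi l),\qquad \hat k_x(\omega)=\sum_{l\in\mathbb Z}(e_x\hat\phi)(\omega+2\pi l).\tag{2.2}$$

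For $a\ge1$, the terms with $l\ne0$ contribute $\mathcal O(\kappa e^{-a})$. Hence $e^{-a}\le\hat\phi\le S\le C\hat\phi$ on $[-\pi,\pi]$. Jacobi's triple product shows that $S$ is even and decreasing on $[0,\pi]$.

**THEOREM 2.1.** *Let $X=\mathbb N_0$, $1\le a\le L^4$, and $\mu=e^{-b}$ with $0\le b\le\infty$. Put $\bar b:=\min\{a,b\}$ and $\psi(b):=\frac23\bar b^{3/2}a^{-1/2}$. Then, for $x\ge0$,*

$$\|\mathbf w(x)\|_2^2+e^{\bar b}\sigma(x)^2\lesssim1+\frac{e^{\psi(b)}}{1+x},\qquad\int_0^{r+1}\|\mathbf w(x)\|_2^2\,dx\gtrsim e^{\psi(b)},\tag{2.3}$$

*and*

$$\sigma_0(x)^2\gtrsim e^{-a}\sin^2\pi x,\qquad\int_0^{r+1}\sigma_0(x)^2\,dx\gtrsim e^{-a/3}.\tag{2.4}$$

*Proof.* We use the classical Wiener–Hopf factorization [8]. Let $T:=S+\mu$, so that $T_{\min}\approx e^{-\bar b}$. Let $U$ be the outer function on the unit disk with $|U(e^{i\omega})|^2=T(\omega)$ and $U(0)>0$. Since $\log T=\max\{-a\omega^2/\pi^2,-b\}+\mathcal O(\log L)$, integration gives

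$$U(0)^2=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log T\,d\omega\Big)\approx e^{\psi(b)-\bar b}.\tag{2.5}$$

Let $\Pi_+$ and $\Pi_-$ project onto the nonnegative and the negative frequencies. The equation $\Pi_+(T\hat w)=\Pi_+\hat k_x$ has the solution

$$\hat w=U^{-1}\Pi_+(\hat k_x/\overline U)=\hat k_x/T-U^{-1}\Pi_-(\hat k_x/\overline U).$$

It follows that $\sigma^2=\sigma_{\mathbb Z}^2+\|\Pi_-(\hat k_x/\overline U)\|^2$, where $\sigma_{\mathbb Z}$ belongs to the data points $\mathbb Z$. The trial weights $\hat u=e_x$ in (2.1) give $\sigma_{\mathbb Z}^2\le CT_{\min}$, and (2.2) gives $\hat k_x=e_xT+\mathcal O(T_{\min})$. With $R_x:=\Pi_-(e_xU)$, we obtain

$$\sigma(x)=\|R_x\|+\mathcal O(T_{\min}^{1/2}),\qquad\|\mathbf w(x)\|_2=\|R_x/U\|+\mathcal O(1).\tag{2.6}$$

To compute the Fourier coefficients of $R_x$, deform $[-\pi,\pi]$ to the two vertical rays $\pm\pi+iy$, $y\ge0$. The coefficient of $e^{-ij\omega}$, for $j\ge1$, is

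$$\frac{(-1)^j}{\pi}\,\frac{\partial^r}{\partial x^r}\Big[\sin(\pi x)\int_0^\infty e^{-(x+j)y}\,U(-e^{-y})\,dy\Big].\tag{2.7}$$

For $0\le t<1$ we have $U(-t)>0$, and $2\log U(-t)$ is the mean over $[0,\pi]$ of $\log T$ times a Poisson kernel. That kernel increases in $\omega$, whereas $\log T$ decreases. Chebyshev's integral inequality therefore gives $U(-t)\le U(0)$. So (2.7) is $\mathcal O(U(0)/(x+j))$, and

$$\|R_x\|^2\le CU(0)^2/(1+x).$$

Together with (2.5) and (2.6), this proves the upper bound in (2.3).

For $t\le1/2$, the Poisson kernel differs from $1$ by at most $4t$. The oscillation of $\log T$ is at most $a+C$. Hence $U(-t)\ge cU(0)$ for $t\le1/(2a)$. Let $r=0$ and $0\le x\le1$. Summing (2.7) and using $\operatorname{Re}(1+z)^{-1}\ge1/2$ for $|z|<1$, we find

$$|R_x(\omega)|=\frac{\sin\pi x}{\pi}\Big|\int_0^\infty\frac{e^{-(x+1)y}U(-e^{-y})}{1+e^{-y-i\omega}}\,dy\Big|\ge ca^{-2}U(0)\sin\pi x .$$

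For $r\ge1$, the function $R_x$ is the $r$th derivative in $x$ of the function for $r=0$, and the latter vanishes at $x=0,\dots,r-1$. Also $T\le CT_{\min}$ when $|\omega|\ge\pi-1/a$. Poincaré's inequality thus gives, for every $r$,

$$\int_0^{r+1}\|R_x\|^2dx\gtrsim U(0)^2,\qquad\int_0^{r+1}\|R_x/U\|^2dx\gtrsim e^{\psi(b)}.\tag{2.8}$$

It remains to absorb the error terms in (2.6). The bound $\|\mathbf w\|_2\ge\|\mathbf k\|_2/(S(0)+1)$ gives $\int_0^1\|\mathbf w\|_2^2\,dx\gtrsim1$. With (2.8), this completes (2.3).

Next, take a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in $[-1,1]$, and put

$$v(t):=\sin(\pi t)\,(t-x)^r\chi\big((t-x)/a\big).$$

This function vanishes on $\mathbb Z$, and $v^{(r)}(x)=r!\sin\pi x$. Its spectrum lies in $|\omega|\le\pi+1/a$, so $\|v\|_K^2\lesssim e^a$. This proves the first bound in (2.4). That bound, together with (2.6) and (2.8) for $\mu=0$, proves the second. □

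## 3. Noise Amplification on the Cube.

We first connect the true error with $\mathbf w$ and $\sigma$ for scattered data, and then compute these quantities on grids.

For a sequence $\mathbf u$ indexed by data points, put $\|\mathbf u\|_*:=\sum_y(1+|y-x|)^m|u_y|$. We call a number *negligible* if it is $\mathcal O(\delta^6)$, and a sequence negligible if this norm is. We will use the following consequence of the Fourier representation of $\|\cdot\|_K$: for unit vectors $e_1,\dots,e_k$,

$$|\partial_{e_1}\cdots\partial_{e_k}v|\le(2\varepsilon)^k\sqrt{k!}\,\|v\|_K.\tag{3.1}$$

In particular, the Taylor polynomial of degree $k-1$ approximates $v$ at distance $R$ within $(4\varepsilon R/\sqrt k)^k\|v\|_K$.

### 3.1. Scattered Data.

**LEMMA 3.1.** *Let $Y$ be a finite $q$-separated set or a subset of $\mathbb Z^d$, and let $1\le a\le L^4$. The weights for the data points $Y$ satisfy*

$$|w_y(x)|\lesssim\delta^{-2}\exp(-|y-x|/L^6).\tag{3.2}$$

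*For finite $Y$, they are holomorphic in $a$ and obey (3.2) within distance $L^{-3}$ of $[1,L^4]$.*

*Consequently, the weights at distance at least $L^8$ from $x$ are negligible, and $\|\mathbf w\|_*\lesssim\|\mathbf w\|_2+\delta^6$. Deleting data points at such distances changes $\mathbf w(x)$ and $\sigma(x)^2$ negligibly.*

*Proof.* We follow the method of Combes and Thomas [6]. Let $Y$ be finite, and let $\zeta\in\mathbb R^d$ with $|\zeta|=L^{-6}$. The matrix $\tilde{\mathsf A}$ with entries $e^{\zeta\cdot(y-y')}K(y,y')$ satis$$\mathbf c^*\tilde{\mathsf A}\mathbf c=(2\pi)^{-d}\int_{\mathbb R^d}\kappa^d e^{-a(\omega+i\zeta)\cdot(\omega+i\zeta)/\pi^2}\Big|\sum_yc_ye^{-i\omega\cdot y}\Big|^2d\omega .$$

For $|\omega|\le L$, the factor in front of the squared sum has argument $\mathcal O(1/L)$. For $|\omega|>L$, its modulus is $\lesssim e^{-|\omega|^2/20}$. By separation, the integral of the squared sum over any unit cube is at most $C\|\mathbf c\|_2^2$. Hence

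$$\operatorname{Re}\mathbf c^*\tilde{\mathsf A}\mathbf c\ge-\tfrac12\lambda\|\mathbf c\|_2^2,\qquad\text{so}\qquad\|(\tilde{\mathsf A}+\lambda\mathsf I)^{-1}\|\le2/\lambda .$$

The vector $(e^{\zeta\cdot(y-x)}k_y)$ has Euclidean norm $\lesssim1$. Choosing $\zeta$ in the direction of $y-x$ gives (3.2). Infinite sets follow by convergence of finite sections.

If $Y\subset Y'$, then

$$(\mathsf A_Y+\lambda\mathsf I)(\mathbf w_Y-\mathbf w_{Y'}|_Y)=K(Y,Y'\setminus Y)\,\mathbf w_{Y'}|_{Y'\setminus Y}.$$

This identity and (3.2) give the remaining assertions. □

**LEMMA 3.2.** *For every $c_0>0$ there is $c=c(c_0,d,q)>0$ such that $\sup\sigma\lesssim e^{-cL}$ whenever $a\ge c_0L$. Moreover, $\sup\sigma\lesssim\delta$ whenever $a\ge L^4$.*

*Proof.* Consider a subcube of side $R$ containing $x$. A polynomial of degree less than $k$ is bounded on it by $\Lambda$ times its maximum over the data points in the subcube. Here we may take $(R,\Lambda)=(Ck,e^{Ck})$, by the inequality of Madych and Nelson [14, Lemma 1]. We may also take $(R,\Lambda)=(Ck^2,2)$, by Markov's inequality.

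Markov's inequality and duality then provide trial weights $\mathbf u$ that reproduce $D^\alpha p(x)$ for all these polynomials and satisfy $\|\mathbf u\|_1\le Ck^{2|\alpha|}\Lambda$. For $|\alpha|<k\le L+1$, formulas (2.1) and (3.1) give

$$\sigma(x)\lesssim\Lambda\big((C\varepsilon R/\sqrt k)^k+\delta\big).$$

For the first assertion, use the first pair with $k$ a small multiple of $L$. For the second, use the second pair with $k=\lceil L\rceil$. □

The selected parameter depends on the noise. We therefore need a lower bound for the error that holds for all parameters at once. Let $\Gamma_0:=[0,L]^d$ and $\Gamma_1:=[N-L,N]^d$.

**THEOREM 3.3.** *For $1\le a\le L^4$, we have $h^{|\alpha|}E\lesssim\delta+\sup\sigma$. With probability at least $1-1/L$, simultaneously for all these $a$,*

$$h^{|\alpha|}E+\delta^5\gtrsim\delta\,\min_{i=0,1}\ \sup_{x\in\Gamma_i}\|\mathbf w(x)\|_2.\tag{3.3}$$

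*Proof.* Let $p$ be the Taylor polynomial of $f(h\,\cdot)$ at $x$, of degree $m-1$. Since $h^m\le\delta$, the error at $x$ is at most

$$|D^\alpha p(x)-\mathbf w^Tp(X)|+C\delta(1+\|\mathbf w\|_*).\tag{3.4}$$

The second term is $\lesssim\delta+\sigma(x)$, because $\lambda\|\mathbf w\|_2^2\le\sigma^2$.

For the first term, let $\chi$ be the indicator of the ball $B(x,2L^8)$ convolved with the probability density proportional to $e^{-\varepsilon^2|t|^2}$. By Lemma 3.1, replacing $p$ by $p\chi$ changes that term negligibly. The Fourier transform of $p\chi$ is $\lesssim(1+|\omega|)^me^{-a|\omega|^2/\pi^2}$ in modulus, so $\|p\chi\|_K\lesssim1$. Now (2.1) proves the upper bound.

For the lower bound, we first reduce to finitely many points. If $\|\mathbf u\|_2=1$, then $\mathbf w^T\mathbf u=D^\alpha v$ for some $v$ with $\|v\|_K\le\lambda^{-1/2}$. By (3.1), this function differs negligibly on $\Gamma_i$ from a polynomial of degree at most $L^3$. By Markov's inequality, we may therefore replace $\Gamma_i$ in (3.3) by a fixed mesh of spacing $L^{-6}$.

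Fix mesh points $x_i\in\Gamma_i$ and an interval $I\subset[1,L^4]$ of length $L^{-3}/2$. It suffices to consider $\lesssim1$ such choices. Replace $\mathbf w(x_i)$ by its Taylor polynomial in $a$ of degree $\lceil L^2\rceil$, and delete the entries at distance at least $L^8$ from $x_i$. By Lemma 3.1, the change is negligible on $I$.

Call the result $\mathbf u_i(a)$. The two vectors have disjoint supports, each of size at most some $M\lesssim1$. Up to a negligible amount, the signed error at $x_i$ is

$$z_i(a)=B_i(a)+\mathbf u_i(a)^T\xi,$$

where $B_i$ is a deterministic polynomial of degree at most $\lceil L^2\rceil$. For fixed $a$, the variables $z_0$ and $z_1$ are independent. The density of $z_i$ is at most $1/(2\delta\|\mathbf u_i\|_\infty)$.

Let $0<\eta<1$. We bound the probability of the event

$$\text{for some }a\in I:\qquad|z_i(a)|<\eta\delta\|\mathbf u_i(a)\|_2\quad\text{for both }i.\tag{3.5}$$

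Cut $I$ at the zeros of $\|\mathbf u_i\|_2$. Cut it also wherever a nonconstant function among

$$u_{i,y}/\|\mathbf u_i\|_2,\qquad B_i/(\delta\|\mathbf u_i\|_2)$$

takes a value in $\eta\mathbb Z\cap[-M-2,M+2]$. After squaring, each such condition is a polynomial equation of degree $\mathcal O(L^2)$. So there are $\lesssim1/\eta$ pieces.

If (3.5) occurs in a piece, all these functions oscillate by at most $\eta$ there. At the midpoint of that piece we then have $|z_i|\le(M+2)\eta\delta\|\mathbf u_i\|_2$ for both $i$. This has probability $\lesssim\eta^2$, so (3.5) has probability $\lesssim\eta$. Taking $\eta=L^{-C}$ with $C$ large and summing over all choices proves (3.3). □

### 3.2. Gridded Data.

In this subsection, $N$ is an integer and $X=\{0,\dots,N\}^d$.

**THEOREM 3.4.** *On the grid, for $L^{-3}\le\tau\le L$,*

$$\sup\|\mathbf w\|_1\approx\sup\|\mathbf w\|_2\approx\delta^{-g(\tau)},\qquad\sup\sigma\lesssim\delta^{1-g(\tau)}+\delta^{1/(3\tau)}.$$

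*The lower bound for the weights is attained in both $\Gamma_0$ and $\Gamma_1$. For $0<\tau\le L^{-3}$, we have $\sup\|\mathbf w\|_2\lesssim1$.*

*Proof.* The last assertion follows from Lemma 3.2. For the others, symmetry and Lemma 3.1 allow us to replace $X$ by $\mathbb N_0^d$.

Then $\mathsf A$ and $\mathbf w^0$ are tensor products of the one-dimensional objects in Section 2. Let $\nu_i$ be the spectral measure of the $i$th factor $\mathbf w_i^0$ with respect to the one-dimensional operator. Put $\nu:=\bigotimes_i\nu_i$ and $t:=t_1\cdots t_d$. Since $\mathbf w=\mathsf A(\mathsf A+\lambda\mathsf I)^{-1}\mathbf w^0$, we have

$$\|\mathbf w\|_2^2=\int\Big(\frac t{t+\lambda}\Big)^2d\nu,\qquad\sigma^2=\sigma_0^2+\lambda\int\frac t{t+\lambda}\,d\nu.\tag{3.6}$$

The tensor structure also gives $\sigma_0^2\le C\sum_i\sigma_{0,i}^2$, where $\sigma_{0,i}$ are the one-dimensional power functions. Hence $\sigma_0^2\lesssim e^{-a/3}=\delta^{2/(3\tau)}$.

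The function $\psi$ is increasing and convex on $[0,a]$, and constant beyond $a$. A sum of its values is therefore maximized by filling the coordinates up to $a$ one at a time:

$$\max\Big\{\sum_i\psi(b_i):\ b_i\ge0,\ \sum_ib_i\le L\Big\}=Lg(\tau).\tag{3.7}$$

For any admissible $(b_i)$ we have $\prod_i(t_i+e^{-b_i})\ge t+\lambda$. By (3.6),

$$\|\mathbf w\|_2^2\ge\prod_i\int\Big(\frac{t_i}{t_i+e^{-b_i}}\Big)^2d\nu_i .$$

By (2.3), the $i$th factor is $\gtrsim e^{\psi(b_i)}$ for some $x_i\in[0,\alpha_i+1]$. Since $e^{Lg}=\delta^{-2g}$, this proves the lower bound.

For the upper bound, note that $t_i\lesssim1$ on the spectrum. Given $(t_i)$, put $u_i:=\max\{0,-\log t_i\}$. Let $b_i:=\lfloor u_i\rfloor$ if $\sum_ju_j\le L$, and let $b_i:=\lfloor Lu_i/\sum_ju_j\rfloor$ otherwise. These integers are admissible in (3.7), and

$$\prod_i\frac{t_i}{t_i+e^{-b_i}}\ge2^{-d}e^{\sum_i(b_i-u_i)}\gtrsim\min\{1,t/\lambda\}\ge\frac t{t+\lambda}.$$

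Moreover,

$$\int\frac{t_i}{t_i+e^{-b}}\,d\nu_i\lesssim e^{\psi(b)}.$$

For $b\le a$, this follows from the bound on $\sigma$ in (2.3) and the one-dimensional form of (3.6). For $b>a$, it follows from the bound on $\|\mathbf w_i^0\|_2^2$.

Summing over the $\lesssim1$ admissible integer vectors gives $\int t(t+\lambda)^{-1}d\nu\lesssim\delta^{-2g(\tau)}$. Now (3.6) bounds $\|\mathbf w\|_2$ and $\sigma$, and Lemma 3.1 bounds $\|\mathbf w\|_1$. □

The peak at $\tau=k$ occurs when the symbol of $\mathsf A$ meets $\lambda$ at a frequency with $k$ coordinates equal to $\pi$ and the others zero.

We say that $f$ *vanishes to order $m$ on the boundary* if all its derivatives of order less than $m$ vanish there.

**COROLLARY 3.5.** *On the grid, with probability at least $1-1/L$ and simultaneously for $L^{-3}\le\tau\le L$,*

$$\delta^{1-g(\tau)}\lesssim h^{|\alpha|}E\lesssim\delta^{1-g(\tau)}+\delta^{1/(3\tau)}.$$

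*If $f$ vanishes to order $m$ on the boundary, then $\delta^{1/(3\tau)}$ may be replaced by $\delta^{8/\tau}$.*

*Proof.* The first assertion combines Theorems 3.3 and 3.4. For the second, we estimate the first term of (3.4) again.

If $x$ is within $L^8$ of the boundary, all coefficients of $p$ about $x$ are $\lesssim h^m\le\delta$. The term is then $\lesssim\delta^{1-g(\tau)}$.

Otherwise we may replace $X$ by $\mathbb Z^d$, where

$$\hat w(\omega)=\frac{\prod_i\hat k_{x_i}(\omega_i)}{\prod_iS(\omega_i)+\lambda}.$$

On a complex polydisk of radius $c/a$ about the origin, (2.2) gives

$$e^{-ix\cdot\omega}\hat w(\omega)=(i\omega)^\alpha+\mathcal O(e^{-4a}+\lambda).$$

By Cauchy's estimates, the weights reproduce $D^\alpha p(x)$ with error $\lesssim e^{-4a}+\lambda$. Finally, $e^{-4a}=\delta^{8/\tau}$. □

## 4. Locating the Quasi-optimal Kernels.

Up to a factor independent of $a$, each measure in (1.2) equals $P(a)Q(a)$. Here $P$ is the mean or the supremum of $\sigma^2$ over $[0,N]^d$, and

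$$Q(a):=n^{-1}\mathbf f^{\delta T}\mathsf A^{-1}\mathbf f^\delta .$$

We begin with three elementary estimates.

First, row sums give $\|\mathsf A\|\le C(1+a)^{d/2}$. Taking $v=D_2^\alpha K(\cdot,x)$ in (2.1), we get

$$P(a)\ge c\,\delta^2a^{-d/2-|\alpha|}\qquad(a\ge1).\tag{4.1}$$

Second,

$$Q(a)\gtrsim1\quad(0<a\le L^4),\qquad Q(a)\lesssim1+\delta^2\|\mathsf A^{-1}\|\quad(1\le a\le L^4).\tag{4.2}$$

The lower bound holds because $\|\mathbf f^\delta\|_2^2\ge cn$. For the upper bound, extend $f$ to a compactly supported $C^m$ function, and let $f_1$ be a smooth truncation of it to frequencies at most $\theta$. The squared native norm of $f_1$ is at most $C\theta^d\le Cn$. The rest of the data has entries at most $C\theta^{-m}+\delta\lesssim\delta$.

Third, let $\mathbf c_1,\dots,\mathbf c_M$ be deterministic vectors with disjoint supports, where $M\gtrsim n$ and $\|\mathbf c_j\|_\infty\gtrsim1$. The events $|\mathbf c_j^T\mathbf f^\delta|\ge\frac12\delta\|\mathbf c_j\|_\infty$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, at least a quarter of them occur with probability at least $1-e^{-M/8}\ge1-\delta$. Put $\mathbf c:=\sum_j\operatorname{sign}(\mathbf c_j^T\mathbf f^\delta)\,\mathbf c_j$. On that event, the Cauchy–Schwarz inequality gives

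$$Q(a)\gtrsim\frac{n\delta^2}{\mathbf c^T\mathsf A\mathbf c}\qquad\text{for all }a>0.\tag{4.3}$$

**THEOREM 4.1.** *Under the standing assumptions, there are $c,C,\gamma>0$, depending only on $d$ and $q$, such that the following holds with probability at least $1-2/L$. Both measures (1.2) attain their minima, and every minimizer satisfies*

$$c\le\tau^*\le C,\qquad E(\theta^*)\ge\delta^{1-\gamma}h^{-|\alpha|}.$$

*In contrast, $E(\theta)\lesssim\delta h^{-|\alpha|}$ for the kernel with $\tau=L^{-3}$.*

*Proof.* The last assertion follows from Lemma 3.2 and Theorem 3.3.

We first exclude small $a$. On a separated set, the interpolation matrix of a sufficiently narrow band-limited Schwartz bump is diagonally dominant. So any data $\mathbf u$ have an interpolant with spectrum in a fixed ball and $L^2$ norm at most $C\|\mathbf u\|_2$. For $a\ge1$, this gives $\|\mathsf A^{-1}\|\le Ce^{Ca}$. By (4.2) and Lemma 3.2, there are small constants $c_1,c_2>0$ such that

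$$P(c_1L)Q(c_1L)\lesssim e^{-c_2L}.\tag{4.4}$$

At least half of the cube consists of points $x$ whose distance from $X$ exceeds a fixed positive constant. For such $x$, take the band-limited interpolant equal to $1$ at $x$ and $0$ on $X$. Multiply it by $(t-x)^\alpha$ and by a fixed band-limited Schwartz bump centered at $x$. Testing (2.1) with the product gives $P(a)\gtrsim e^{-Ca}$ for $a\ge1$.

For $a<1$, multiply the test function for $a=1$ by $e^{-(\varepsilon^2-\pi^2/4)|t-x|^2}$. This preserves its $\alpha$th derivative at $x$. By the product theorem for reproducing kernels [2], its norm for the new kernel is no larger than before. So the same bound holds. Comparing with (4.4) excludes $a\le c_3L$, for a small $c_3>0$.

Next we exclude large $a$. Let $k:=\lceil L\rceil$, and take $\gtrsim n$ disjoint subcubes of side $Ck$. Each contains more data points than the dimension of the polynomials of degree less than $k$. Hence the $j$th subcube supports a vector $\mathbf c_j$ that annihilates these polynomials and has $\|\mathbf c_j\|_\infty=1$.

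By (3.1), $|\mathbf c_j^T\mathsf A\mathbf c_l|\lesssim(C\varepsilon\sqrt k)^{2k}$. The same quantity is $\lesssim e^{-\varepsilon^2r_{jl}^2}$, where $r_{jl}$ is the distance between the subcubes. Taking the geometric mean and summing gives

$$\mathbf c^T\mathsf A\mathbf c\lesssim n\,a^{d/2}(CL/a)^{k/2}\qquad(a\ge1).$$

By (4.1) and (4.3),

$$P(a)Q(a)\gtrsim\delta^4a^{-d-|\alpha|}\big(a/(CL)\big)^{k/2}\gtrsim e^L\qquad(a\ge C_4L),$$

with $C_4$ large. Since $PQ$ is continuous, minimizers exist and lie in $[c_3L,C_4L]$.

It remains to bound the weights from below in this range. We use the growth of polynomials between data points near a boundary, the mechanism behind the instability theorem of [17]. Let now $k:=\lfloor\eta L\rfloor$ with $\eta>0$ small, and put $\Delta_k:=\{t\ge0:\sum_it_i\le k\}$. The constants below do not depend on $\eta$.

The simplex $\Delta_k$ contains $\mathcal O(k^d)$ data points. So, for an integer $J=J(d,q)$, some nonzero polynomial $p$ of degree at most $Jk$ vanishes at all of them and is divisible by $t^\alpha$. Normalize it by $\max_{\Delta_{k/2}}|p|=1$. The Bernstein–Walsh inequality gives

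$$|p(z)|\le\big(C_5(1+|z|/k)\big)^{Jk}\qquad(z\in\mathbb C^d).$$

Consider the entire function

$$\varphi(u):=c_6\Big(\frac{\sin(B\sqrt{u-1})}{B\sqrt{u-1}}\Big)^{2J}.$$

Choose $c_6$ so small that $|\varphi(u)|\le(C_5(1+u))^{-J}$ for all $u\ge1$ and $B\ge1$. Then choose $B$ so large that $\varphi\ge e$ on $[0,1/2]$. Put

$$F(z):=p(z)\,\varphi\Big(\frac{z_1+\dots+z_d}k\Big)^k,\qquad v(t):=F(t)e^{-\varepsilon^2|t|^2}.$$

We have $|F|\le1$ on $X$, so $\|v(X)\|_2\lesssim1$. For small $\eta$ we also have $\max_{\Delta_{k/2}}|v|\ge e^{k/2}$. Since $v$ is divisible by $t^\alpha$, integration from the coordinate hyperplanes shows that $|D^\alpha v(x)|\gtrsim e^{k/2}$ at some $x\in\Delta_{k/2}$.

Furthermore, $|F(z)|\le\exp(Ck+C\sqrt{k|z|})$ on $\mathbb C^d$. The integral formula for the Gaussian native norm [19] and $a\le C_4L$ give

$$\|v\|_K^2=\Big(\frac{2\varepsilon^2}\pi\Big)^d\int_{\mathbb C^d}|F(z)|^2e^{-2\varepsilon^2|z|^2}\,dz\le Ce^{C\eta^{2/3}L}.$$

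By Lemma 3.2, we can fix $\eta$ so that $\sigma(x)\|v\|_K\lesssim1$. Since

$$|D^\alpha v(x)|\le\|\mathbf w(x)\|_2\|v(X)\|_2+\sigma(x)\|v\|_K,$$

we obtain $\|\mathbf w(x)\|_2\gtrsim e^{k/2}\approx\delta^{-\eta}$. The same construction works at the opposite corner. Theorem 3.3 completes the proof, with $\gamma=\eta/2$. □

On grids, the location and the size of the loss can be determined.

**THEOREM 4.2.** *Suppose in addition that $X$ is the uniform grid. With probability at least $1-3/L$, every minimizer of either measure (1.2) satisfies*

$$\tau^*=d+\mathcal O\Big(\frac{\log L}{L}\Big),\qquad\lambda_{\min}(\mathsf A)\approx\delta^2,\qquad\sup\|\mathbf w\|_2\approx\delta^{-2/3},\tag{4.5}$$

*and*

$$E(\theta^*)\gtrsim\delta^{1/3}h^{-|\alpha|}\gtrsim\delta^{-2/3}\inf_{\theta>0}E(\theta).\tag{4.6}$$

*If, moreover, $d\le23$ and $f$ vanishes to order $m$ on the boundary, then on the same event*

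$$E(\theta)\approx\delta^{1-g(\tau)}h^{-|\alpha|}\qquad\text{for all }\ L^{-3}\le\tau\le8+\tfrac23d.\tag{4.7}$$

*In that case $\tau^*$ is interior to this range, and $\theta^*$ maximizes the true error over it up to a power of $L$.*

*Proof.* By Theorem 4.1, we may restrict to $c_3L\le a\le C_4L$. Let $a_*:=L/d$. Put $\rho:=1$ for the supremum measure and $\rho:=1/N$ for the integral measure, and define

$$P_0(a):=e^{-a}+\rho e^{-a/3}.$$

Test (2.1) with tensor products whose first factor vanishes on $\mathbb N_0$. This gives $\sigma(x)\gtrsim\sigma_{0,1}(x_1)$. By (2.4) and (4.1),

$$P(a)\gtrsim P_0(a)+e^{-L}.\tag{4.8}$$

At $a=a_*$, we pass to $\mathbb N_0^d$ as in Theorem 3.4 and use $\sigma^2\le\sigma_0^2+\lambda\|\mathbf w^0\|_2^2$. Since $\lambda\le e^{-da_*}$, estimate (2.3) yields

$$\sigma(x)^2\lesssim\sum_i\Big(e^{-a_*}+\frac{e^{-a_*/3}}{1+x_i}\Big),\qquad x\in[0,N/2]^d.$$

Averaging the second term produces the factor $N^{-1}\log N$. This is $\lesssim1/N$ if $N\le e^{2L}$, and is at most $e^{-L}$ otherwise. Also $\|\mathsf A^{-1}\|\le e^{da}$. With (4.2), we conclude that

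$$P(a_*)Q(a_*)\lesssim P_0(a_*).\tag{4.9}$$

Now apply (4.3) to disjoint translates of the mixed finite difference with symbol $\prod_i\big((1-e^{i\omega_i})/2\big)^k$, where $k:=\lceil L^2\rceil$. For $\omega=\pi(1-u)$ with $0\le u\le1$,

$$\sin^{2k}(\omega/2)\,S(\omega)\lesssim e^{-2ku^2-a+2au}\le e^{-a+a^2/(2k)}\lesssim e^{-a}.$$

Parseval's identity gives $\mathbf c^T\mathsf A\mathbf c\lesssim ne^{-da}$. Hence

$$Q(a)\gtrsim1+e^{d(a-a_*)}.\tag{4.10}$$

A single such difference also shows that $\lambda_{\min}(\mathsf A)\approx e^{-da}$.

We compare these bounds in three cases.

- If $a\le a_*$, then $P_0(a)\ge e^{(a_*-a)/3}P_0(a_*)$.
- If $a\ge a_*$ and $d\ge2$, then $P_0(a)\ge e^{-(a-a_*)}P_0(a_*)$.
- If $a\ge a_*$ and $d=1$, then $P_0(a)+e^{-L}\ge e^{-(a-a_*)/3}P_0(a_*)$.

In each case, (4.8)–(4.10) give

$$P(a)Q(a)\gtrsim e^{|a-a_*|/3}P(a_*)Q(a_*).$$

Every minimizer therefore has $|a-a_*|\le C\log L$. Since $g$ is Lipschitz near $d$, Theorem 3.4 gives (4.5). Corollary 3.5 and the last assertion of Theorem 4.1 give (4.6).

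Finally, $\tau(1-g(\tau))$ is nondecreasing, and it equals $\tau-2d/3$ for $\tau\ge d$. If $d\le23$, then $d<8+2d/3$, and $1-g(\tau)\le8/\tau$ throughout the range in (4.7). The second part of Corollary 3.5 proves (4.7). □

### 4.1. Examples.

**Example 1: A gradient in two dimensions.** The test function of [12, Example 1] is $e^{-|x|^2}\sin(\pi x_1)\sin(\pi x_2)$ on $[-2,2]^2$. It vanishes on the boundary. After mapping this square to $[0,1]^2$, Theorem 4.2 applies with $m=|\alpha|=1$ on grids with $h\le\delta$. Up to powers of $L$, it gives the following errors.

| $\tau$ | $1/4$ | $1$ | $5/4$ | $2$ (selected) | $4$ | $8$ |
|---|---|---|---|---|---|---|
| $hE$ | $\delta^{2/3}$ | $\delta^{1/3}$ | $\delta^{2/5}$ | $\delta^{1/3}$ | $\delta^{2/3}$ | $\delta^{5/6}$ |

Doubling the selected shape parameter multiplies the error by about $\delta^{1/2}$.

**Example 2: The classical step size.** Let $f\in C^2(\Omega)$ be nonzero, let $|\alpha|=1$, and use the grid with $N=\lceil\delta^{-1/2}\rceil$. First-order finite differences have error $\mathcal O(\delta^{1/2})$. The Gaussian estimator with $\tau=L^{-3}$ has error $\lesssim\delta^{1/2}$. By (4.6), the quasi-optimal estimator has error $\gtrsim\delta^{-1/6}$, so it diverges in probability as $\delta\to0$.

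## 5. Conclusions.

On grids with $h^m\le\delta$, the selection of a peak has a simple cause. The factor $\mathbf f^{\delta T}\mathsf A^{-1}\mathbf f^\delta$ begins to grow rapidly when the smallest eigenvalue of $\mathsf A$ falls to $\delta^2$. This is also the moment when the Tikhonov term begins to damp the growth of the weights at the boundary. The measure therefore stops flattening the kernel just where the noise amplification is largest.

For general quasi-uniform data we have proved the loss of a power of $1/\delta$. We have not determined its exponent, or shown that the selected kernel lies at a peak. Our results are asymptotic and concern the maximum error, so they make no quantitative claim about the experiments with a few hundred Halton points in [12]. The pointwise version of the selection rule is not treated here.
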